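# One Labeling Order for All Batch Sizes Using Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch active learning with Determinantal Point Processes (DPPs) fixes a batch size $k$ and repeatedly selects an $e^k$-approximate mode of the DPP conditioned on the earlier selections. We ask what is possible when the samples must be queued before the batch sizes are known. We seek one ordering in which every run of $r\le K$ consecutive samples, starting anywhere, is within a factor $\rho^r$ of the conditional mode. The greedy ordering has $\rho=\Theta(K)$ in the worst case. We show that the best possible value is $\rho=K^{1/2+o(1)}$. The upper bound is attained in deterministic polynomial time, and the lower bound holds even with unlimited computation. More generally, for any target size $k$, one ordering nearly keeps the $e^k$ guarantee on its own batches and has $\rho\le O(1)\cdot\max(r/k,k/r)^{1+o(1)}$ on every run. A variant gives an ordering whose first $r$ samples are an $e^{O(r)}$-approximate mode for all $r$ at once.

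## 1 Introduction

Labels are often collected in batches, and a useful batch consists of samples that are informative and not redundant. Bıyık, Wang, Anari and Sadigh [1] express both goals through one determinant. They take each batch to be an approximate mode of a $k$-DPP conditioned on all earlier selections. Their maximum coordinate rounding algorithm finds such a batch within a factor $e^k$, matching Nikolov [2].

This guarantee is tied to $k$. Suppose the selected samples wait in a queue. One annotator may take a single sample, the next may take fifty, and the budget may run out in the middle of a batch. We would like each of these unplanned batches to be close to the best batch of its size, given what was taken before it.

> **Problem Definition:** Given a DPP kernel on $N$ samples, order the samples once. How close can every run of consecutive samples be to the mode of the DPP conditioned on the samples that precede it?

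In the language of numerical linear algebra, we want a Cholesky pivot order in which every block of consecutive pivots has nearly maximal volume in the current Schur complement.

Different lengths make conflicting demands. Short runs call for the samples that look best now, while long runs may need samples whose value appears only after many of them are chosen. Our approach is to plan a long run and let shorter runs replace planned samples when the gain is large enough. We show that, up to lower-order factors, a gain of $B$ per replaced sample is enough when the two lengths differ by a factor $B$.

Our contributions are:

- We determine the best loss per sample for serving all batch sizes up to $K$. It is $K^{1/2+o(1)}$, against $\Theta(K)$ for the greedy ordering.
- We give a polynomial-time ordering that keeps the guarantee of [1], up to an arbitrarily small change in the base, and also controls every other run.
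- We give nested $e^{O(r)}$-approximate modes for all sizes $r$. The best earlier bound we know that is independent of $N$ is the greedy bound $r^{(1+o(1))r}$.

## 2 Background

Throughout, $L$ is a positive definite kernel on a set $\mathcal X$ of $N$ samples, with rational entries when running time is discussed. The $r$-DPP draws an $r$-subset $A$ with probability proportional to $\det L_A$ [3]. Conditioning on a set $H$ gives the Schur complement $L^H$, a kernel on $\mathcal X\setminus H$ with
$$\det L^H_A=\det L_{H\cup A}/\det L_H .$$
For a kernel $M$ and a set $P$, write
$$\mathrm{OPT}_r(M)=\max_{|A|=r}\det M_A,\qquad Z_r(M;P)=\sum_{A\subseteq P,\ |A|=r}\det M_A,$$
with $Z_0=1$.

Given a sequence of distinct samples, let $H_t$ be the set of its first $t$ members. The *window* $(t,r)$ is the set $W=H_{t+r}\setminus H_t$. Its *loss* is
$$\rho(t,r)=\left(\frac{\mathrm{OPT}_r(L^{H_t})}{\det L^{H_t}_W}\right)^{1/r}\ge 1 .$$

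We use one algorithmic result as a black box.

**Fact** ([2]; see also [1, Theorem 1]). *A deterministic polynomial-time algorithm $\mathrm{Mode}(M,n)$ returns an $n$-set $A$ with $\det M_A\ge e^{-n}\,\mathrm{OPT}_n(M)$.*

Some exponential factor is unavoidable unless P = NP [4]. Single-exponential guarantees have recently been extended to matroid constraints [5, 6]. These results all concern one set of one prescribed size.

The closest work on nested sets concerns samples from DPPs. Lyons [7] proved that the projection DPPs of nested subspaces can be coupled monotonically. Shah and Urschel [8] used this to show that every invertible matrix has a row order with polynomial growth in Gaussian elimination. Grigori and Xue [9] use conditional DPPs to select column subsets incrementally. A DPP sample is naturally compared with the average of $\binom Nr$ minors, whereas we compare with the largest minor, after conditioning on each prefix.

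## 3 Ordering the Mode of a DPP

We first consider a single block of $k$ samples, starting with three simple ways to order it.

**Greedy Algorithm.** Always taking the largest conditional diagonal entry gives $\rho(t,1)=1$. Its approximation ratio was analyzed in [10] and improved in [11], whose bound gives $\rho(t,r)\le(1+\sqrt r)^2$. Linear growth in $r$ does occur (Theorem 4).

**Maximum Coordinate Rounding.** The algorithm of [1] has $\rho(0,k)\le e$, but the order in which it selects samples carries no guarantee. When $N=k$, all coordinates of its relaxation tie at every step, so $\rho(0,1)$ can be arbitrarily large.

**Sorting a Mode.** One could compute a mode and then choose the best order for it. Consider $k$ nearly parallel, linearly independent unit vectors, together with half their sum. The unit vectors form the mode, and every order of them has $\rho(0,1)\approx k^2/4$. To reach a loss near $k$, we must be willing to change the set while ordering it.

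### 3.1 Recursive Replacement

Fix a rational $\delta\in(0,1]$. For each level $\ell\ge1$, put
$$\varepsilon_\ell=\frac{\delta}{3\ell(\ell+1)},\qquad z_\ell=\frac{\varepsilon_\ell^2}{4^{\ell}},\qquad \kappa_\ell=\left(\frac{\varepsilon_\ell}{\lceil\log_2(1/z_\ell)\rceil}\right)^2,\qquad \theta_\ell=\kappa_\ell z_\ell .$$

The procedure $\mathrm{Order}(M,P,\ell)$ receives a kernel $M$ on all samples not yet selected, and a proposed set $P$ of size $n$, called the *pool*. It returns a sequence of $n$ samples, which need not lie in $P$.

1. Replace $P$ by $\mathrm{Mode}(M,n)$ if this increases $\det M_P$. If $n=1$, return $P$.
2. Split $n$ into $\min(n,4^\ell)$ positive parts that differ by at most one. Set $S=\emptyset$.
3. For each part $r$ in turn, put $M'=M^S$ and $h=n-|S|$, and do the following.
   - **(a) Prune.** While some $i\in P$ is omitted with probability more than $\kappa_\ell$ by the $h$-DPP with kernel $M'_P$, delete $i$ from $P$.
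   - **(b) Propose.** Let $g(v)=\sum_{|T|=r}\det M'_T\prod_{i\in T}v_i$. Find an $r$-set $Q\subseteq P$ with
   $$g(\mathbf 1_Q+z_\ell\mathbf 1_P)\le e^{2\sqrt{rnz_\ell}}\,\det M'_Q .$$
   - **(c) Recurse.** Let $D$ be diagonal, with entries $1$ on $Q$ and $\sqrt{\theta_\ell}$ elsewhere. Compute $A=\mathrm{Order}(DM'D,Q,\ell+1)$.
   - **(d) Update.** Append $A$ to $S$, and replace $P$ by $P\setminus A$.
4. Return $S$.

Step (c) charges a factor $\theta_\ell$ for each sample taken from outside the proposal. A proposed sample that gets replaced stays in the pool, so the decision about which planned sample to give up is postponed.

Below, $C_\eta$ denotes a constant of the form $\exp\big(O(\eta^{-1}\log^2(2/\eta))\big)$, where the implied constant depends only on $\delta$. Its value may change between occurrences. The algorithms do not depend on $\eta$.

**Theorem 1.** *For $k\le N$, the call $\mathrm{Order}(L,\mathrm{Mode}(L,k),1)$ runs in deterministic polynomial time. Its output satisfies $\rho(0,k)\le e^{1+\delta}$ and, for every $\eta\in(0,1]$ and every window with $t+r\le k$,*
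$$\rho(t,r)\le C_\eta\,(k/r)^{1+\eta}.$$

The proof follows the total determinant of all ways to complete $S$ from the pool. The gain required in step (c) pays both for a replacement and for the pruning that it later causes. The remaining costs are summable over the levels. All proofs are in the Appendix.

## 4 Methods for Unknown Batch Sizes

To order all of $\mathcal X$, we apply Theorem 1 block by block, each time to the kernel conditioned on the earlier blocks. The last block may be shorter than prescribed. Later blocks need not be computed until they are requested.

**Equal Blocks.** Blocks of size $k$ suit the case where $k$ is the expected batch size.

**Theorem 2.** *With blocks of size $k$, each block has loss at most $e^{1+\delta}$. For every $\eta\in(0,1]$ and every window,*
$$\rho(t,r)\le\begin{cases}C_\eta\,(k/r)^{1+\eta}, & r\le k,\\[2pt] C_1\,r/k, & r\ge k.\end{cases}$$

In particular, every window of length $k$ has constant loss, including those that straddle two blocks.

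**Doubling Blocks.** When even the scale of the budget is unknown, we use blocks of sizes $1,2,4,\dots$. Doubling is a standard device in incremental approximation [12].

**Theorem 3.** *With doubling blocks, for every $\eta\in(0,1]$ and every window,*
$$\rho(t,r)\le C_\eta\,(1+t/r)^{1+\eta}.$$
*In particular, taking $\delta=1$, there is an absolute constant $C$ such that $\det L_{H_r}\ge C^{-r}\,\mathrm{OPT}_r(L)$ for all $r\le N$.*

## 5 Hard Instances & Results

The following lower bounds make no complexity assumption.

**Theorem 4.**

*(i) Let $a$ divide $b$, and let $F\ge1$. There is a kernel on $2b$ samples on which every ordering with $\rho(ja,a)^a\le F$ for all $0\le j<b/a$ has $\rho(0,b)\ge b/(5aF)$.*

*(ii) For every $m$, there is a kernel on which every ordering has $\max\{\rho(0,m),\rho(0,2m)\}\ge5/4$.*

With $a=1$, part (i) says that a guarantee of loss $F$ on single samples forces loss at least $r/(5F)$ at length $r$, for each $r$. So in Theorem 2, the trade-off between length $1$ and each length $r\ge k$ is optimal up to a factor $k^{o(1)}$. Similarly, a method with constant loss on all prefixes must sometimes have single-sample loss $\Omega(b)$ within its first $b$ steps. Theorem 3 achieves $b^{1+o(1)}$.

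With $a=k$ and $F=1$, part (i) shows that even exact conditional modes of size $k$ can have loss $b/(5k)$ at budget $b$. Part (ii) shows that nesting alone forces an exponential factor in Theorem 3.

We can now answer the question of the introduction. Define
$$\rho^*(K)=\sup_L\ \min_{\text{orderings}}\ \max_{r\le K,\ t+r\le N}\rho(t,r).$$

**Corollary 5.** *As $K\to\infty$,*
$$\sqrt{K/5}\ \le\ \rho^*(K)\ \le\ \sqrt K\,\exp\!\big(O(\sqrt{\log K}\,\log\log K)\big).$$
*The upper bound is attained in deterministic polynomial time by equal blocks of size $\lceil\sqrt K\rceil$.*

## 6 Discussion

**Summary.** No ordering has constant loss at every batch size on every kernel. To serve all sizes up to $K$, it is optimal up to a factor $K^{o(1)}$ to plan about $\sqrt K$ samples at a time and allow recursive replacements.

**Limitations.** The kernel is fixed. The results therefore apply to passive selection, or to a queue used between two retrainings of the model. They concern determinants and make no claim about classification accuracy. The constants $C_\eta$ are large, and we have run no experiments.

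**Future Work.** We do not know whether $\rho^*(K)=\Theta(\sqrt K)$. Our matching lower bound uses windows of length one, and it does not show that Theorem 2 is optimal for $1\ll r\ll k$. A better exponent may be possible if very small batches are excluded.

## 7 Appendix

### 7.1 Two Consequences of Interlacing

List eigenvalues in decreasing order. For any sets $P$ and $Y$,
$$\lambda_i\big(M^Y_{P\setminus Y}\big)\ge\lambda_{i+|Y|}(M_P)\qquad\text{whenever } i+|Y|\le|P|. \tag{1}$$
To see this, write $M$ as a Gram matrix and project the vectors of $P$ orthogonally to those of $Y$. This subtracts from $M_P$ a positive semidefinite matrix of rank at most $|Y|$. The result is $M^Y_{P\setminus Y}$ padded with zeros, so (1) is Weyl's inequality.

We also use that $Z_r(M;P)$ is the elementary symmetric polynomial $e_r$ of the eigenvalues of $M_P$.

**Lemma 1.** *If $|Y|=b$ and $m\ge0$, then $Z_{m+b}(M;P)\le Z_b(M;P)\,Z_m(M^Y;P\setminus Y)$.*

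*Proof.* We may assume $m+b\le|P|$. Let $\lambda$ be the spectrum of $M_P$. Split each index set of size $m+b$ into its $b$ smallest indices and the remaining $m$, which all exceed $b$. This gives
$$e_{m+b}(\lambda)\le e_b(\lambda)\,e_m(\lambda_{b+1},\lambda_{b+2},\dots).$$
Apply (1) to the last factor. ∎

The next lemma is a block form of the usual interlacing argument for column pivoting.

**Lemma 2.** *Cut a window of length $r$ and loss $\rho$ into consecutive windows of lengths $m_i$ and losses $\rho_i$. With $p_i=m_i/r$,*
$$\log\rho\le1+\sum_ip_i\log\rho_i+\sum_ip_i\log(1/p_i).$$

*Proof.* Let $M$ be the conditional kernel at the start of the window. Let $O$ attain $\mathrm{OPT}_r(M)$, and let $\lambda$ be the spectrum of $M_O$. Let $W_i$ be the $i$th piece, $Y$ the union of the earlier pieces, and $y=|Y|$. By (1),
$$\lambda_{y+1}\cdots\lambda_{y+m_i}\le Z_{m_i}(M^Y;O\setminus Y)\le\binom r{m_i}\mathrm{OPT}_{m_i}(M^Y)\le\Big(\frac{e\rho_i}{p_i}\Big)^{m_i}\det M^Y_{W_i}.$$
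Multiply over $i$. The left sides multiply to $\mathrm{OPT}_r(M)$, and the determinants on the right multiply to the determinant of the whole window. ∎

### 7.2 Details of the Recursive Replacement Algorithm

**Finding a Proposal**

Fix a kernel $M$, a pool $P$, a size $r\le|P|$ and a rational $z\in(0,1]$. For an $r$-set $Q\subseteq P$, let $G(Q)=g(\mathbf 1_Q+z\mathbf 1_P)$, where $g$ is the degree-$r$ generating polynomial of $M$. Expanding the products gives
$$G(Q)=\sum_{U\subseteq Q}z^{\,r-|U|}\sum_{\substack{U\subseteq T\subseteq P\\|T|=r}}\det M_T. \tag{2}$$

**Lemma 3.** *If $|P|\le n$, one can find in deterministic polynomial time an $r$-set $Q\subseteq P$ with $G(Q)\le e^{2\sqrt{rnz}}\det M_Q$.*

The double counting below is of the kind used for volume sampling [13], and the derandomization by deletion is in the style of [14].

*Proof.* For $J\subseteq P$, let $\Gamma(J)$ be the sum of $G(Q)$ over all $r$-sets $Q\subseteq J$. Fix $T$ in (2). There are $\binom rb$ sets $U\subseteq T$ of size $r-b$, and each lies in at most $\binom nb$ sets $Q$. Hence
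$$\frac{\Gamma(P)}{Z_r(M;P)}\le\sum_b\binom rb\binom nb z^b\le\sum_b\frac{(rnz)^b}{(b!)^2}\le e^{2\sqrt{rnz}} .$$

If $|J|>r$, then $\sum_{i\in J}\Gamma(J\setminus\{i\})=(|J|-r)\Gamma(J)$, and the same identity holds for $Z_r(M;\cdot)$. So some deletion does not increase the ratio $\Gamma(J)/Z_r(M;J)$. Start from $J=P$ and make such deletions until $|J|=r$. The ratio is then $G(J)/\det M_J$.

It remains to compute the ratio. The denominator is a coefficient of a characteristic polynomial. The coefficient of $\det M_T$ in $\Gamma(J)$ is
$$\sum_u\binom{|T\cap J|}{u}\binom{|J|-u}{r-u}z^{r-u},$$
which depends on $T$ only through $|T\cap J|$. The sum of $\det M_T$ over $r$-sets $T\subseteq P$ with $|T\cap J|=j$ is the coefficient of $s^jx^r$ in $\det(I+xE_sM_P)$, where $E_s$ is diagonal with $s$ on $J$ and $1$ elsewhere. Interpolation finds these coefficients. ∎

**The Cost of Replacing Samples**

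The main lemma bounds the effect on the rest of the plan when an arbitrary set $A$ is selected in place of $Q$.

**Lemma 4.** *Let $r\le h\le|P|$, and let $R$ be drawn from the $h$-DPP with kernel $M_P$. Suppose $\Pr(i\notin R)\le\kappa$ for all $i\in P$. Let $Q\subseteq P$ and $A$ be $r$-sets, where $A$ need not lie in $P$, and put $b=|A\setminus Q|$. Then*
$$G(Q)\,Z_{h-r}(M^A;P\setminus A)\ \ge\ z^{\,b+\kappa r}\,Z_h(M;P).$$

*Proof.* Take $U\subseteq Q\cap A$ and put $u=|U|$. Apply Lemma 1 to the kernel $M^U$, the pool $P\setminus U$ and the set $Y=A\setminus U$:
$$Z_{h-u}(M^U;P\setminus U)\le Z_{r-u}(M^U;P\setminus U)\,Z_{h-r}(M^A;P\setminus A).$$
Multiplying by $z^{r-u}\det M_U$ turns this into
$$z^{r-u}\Pr(U\subseteq R)\,Z_h(M;P)\le\Bigg(z^{r-u}\sum_{\substack{U\subseteq T\subseteq P\\|T|=r}}\det M_T\Bigg)Z_{h-r}(M^A;P\setminus A).$$

Sum over $U\subseteq Q\cap A$. By (2), the right side is at most $G(Q)Z_{h-r}(M^A;P\setminus A)$. On the left, keep for each outcome $R$ only the term $U=R\cap Q\cap A$. The left side is then at least $Z_h(M;P)\,\mathbb E[z^X]$, where
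$$X=r-|R\cap Q\cap A|\le|Q\setminus A|+|Q\setminus R|.$$
We have $\mathbb EX\le b+\kappa r$. Since $z\le1$, Jensen's inequality gives $\mathbb E[z^X]\ge z^{b+\kappa r}$. ∎

**The Determinant Returned by a Call**

**Lemma 5.** *If $|P|=n$, the output $S$ of $\mathrm{Order}(M,P,\ell)$ satisfies*
$$\det M_S\ge e^{-\delta n/\ell}\max\{\det M_P,\ e^{-n}\mathrm{OPT}_n(M)\}.$$

*Proof.* We use induction on $n$, for all $\ell$ at once. Step 1 settles $n=1$. Let $n\ge2$, so that every part is smaller than $n$, and drop the subscript $\ell$ from the parameters. Consider
$$\Phi=\det M_S\cdot Z_h(M^S;P),\qquad h=n-|S|,$$
for the current $S$ and $P$. After step 2, $\Phi$ is at least the maximum in the statement. At the end it equals $\det M_S$. In round $j$, let $r_j$ be the part and put $b_j=|A\setminus Q|$.

*Pruning.* Deleting $i$ multiplies $\Phi$ by the probability that $i$ is omitted, which exceeds $\kappa$. The surplus $|P|-h$ starts at zero. A deletion lowers it by one and can occur only when it is positive. Step (d) raises it by $|A\setminus P|\le b_j$. So $h\le|P|\le n$ always holds, and Lemma 3 applies in step (b). There are at most $\sum_jb_j$ deletions, and together they multiply $\Phi$ by at least $\kappa^{\sum_jb_j}$.

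*Selecting.* In round $j$, the induction hypothesis for the recursive call gives
$$\theta^{b_j}\det M'_A\ge e^{-\delta r_j/(\ell+1)}\det M'_Q .$$
After pruning, the hypothesis of Lemma 4 holds for $M'$. So step (d) multiplies $\Phi$ by
$$\frac{\det M'_A\;Z_{h-r_j}\big((M')^A;P\setminus A\big)}{Z_h(M';P)}\ \ge\ z^{b_j+\kappa r_j}\,\frac{\det M'_A}{G(Q)}\ \ge\ \kappa^{-b_j}\exp\Big(-\varepsilon r_j-2\sqrt{r_jnz}-\frac{\delta r_j}{\ell+1}\Big).$$
The last inequality uses step (b), the identity $z/\theta=1/\kappa$, and $\kappa\log(1/z)\le\varepsilon$.

*Total.* The powers of $\kappa$ from selecting cancel those from pruning. There are at most $4^\ell$ rounds, so the Cauchy–Schwarz inequality gives
$$\sum_j\sqrt{r_jnz}\le n\sqrt{4^\ell z}=\varepsilon n .$$
Altogether $\Phi$ is multiplied by at least $\exp\big(-3\varepsilon n-\delta n/(\ell+1)\big)=e^{-\delta n/\ell}$. ∎

**Proof of Theorem 1**

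Lemma 5 with $\ell=1$ gives $\rho(0,k)\le e^{1+\delta}$. In what follows, implied constants depend only on $\delta$.

*Windows produced by one call.* Each call outputs a window. Suppose a call at level $\ell$ outputs $W$, with $|W|=m$, after the prefix $H$. Diagonal scaling commutes with conditioning. The kernel of the call is therefore $M=\Delta L^H\Delta$, where $\Delta$ is diagonal and
$$\Theta_\ell\le\Delta_{ii}^2\le1,\qquad\Theta_\ell=\theta_1\cdots\theta_{\ell-1}.$$
By Lemma 5,
$$\det L^H_W\ge\det M_W\ge e^{-(1+\delta)m}\,\mathrm{OPT}_m(M)\ge\big(e^{-1-\delta}\Theta_\ell\big)^m\mathrm{OPT}_m(L^H).$$
Since $\log(1/\theta_j)=j\log4+O(\log(j+1))$, the loss $\rho_W$ of this window satisfies
$$\log\rho_W\le\ell^2\log2+O(\ell\log(\ell+1)). \tag{3}$$

A call at level $\ell$ has size at most $\lceil k/B_\ell\rceil$, where $B_\ell=\prod_{j<\ell}4^j=2^{\ell(\ell-1)}$. If $\ell\ge2$, its parent has size at least two. Hence $k>B_{\ell-1}$ and $m\le\lceil k/B_{\ell-1}\rceil\le2k/B_{\ell-1}$. For all $\ell\ge1$ we therefore have
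$$\log(k/m)\ge\ell^2\log2-O(\ell). \tag{4}$$

*General windows.* Take a window of length $r$ and loss $\rho$. Cut it into the maximal outputs of calls that it contains. This is a partition, because outputs of calls are nested or disjoint and every single position is the output of a call. Let the pieces have lengths $m_i$, levels $\ell_i$ and losses $\rho_i$, and put $p_i=m_i/r$.

The parent of a piece meets the window without being contained in it. At most two calls on each level do so. Thus at most $4^\ell$ pieces have level $\ell$, and $\sum_i8^{-\ell_i}\le1$. Gibbs' inequality gives
$$\sum_ip_i\log(1/p_i)\le\sum_ip_i\,\ell_i\log8 .$$
Combine this with Lemma 2 and the identity $\log(k/r)=\sum_ip_i\log(k/m_i)-\sum_ip_i\log(1/p_i)$. We obtain
$$\log\rho-(1+\eta)\log\frac kr\ \le\ 1+\sum_ip_i\Big[\log\rho_i-(1+\eta)\log\frac k{m_i}+(2+\eta)\,\ell_i\log8\Big].$$
By (3) and (4), each bracket is at most
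$$-\eta\,\ell_i^2\log2+O(\ell_i\log(\ell_i+1)).$$
This is positive only when $\ell_i=O(\eta^{-1}\log(2/\eta))$. So it is always at most $O(\eta^{-1}\log^2(2/\eta))$, which proves the bound.

*Running time.* The recursion tree has $k$ leaves, and each internal node has at least two children. There are thus fewer than $2k$ calls. Each uses $\mathrm{Mode}$ once, uses Lemma 3 at most $k$ times, and makes at most $k$ deletions. The omission probabilities equal $Z_h(M';P\setminus\{i\})/Z_h(M';P)$ and can be computed exactly. Every kernel is a Schur complement of $L$, scaled by products of the rational numbers $\sqrt{\theta_j}$, so all entries have polynomial bit length. ∎

### 7.3 Joining the Blocks

Suppose a window of length $r$ meets only blocks of size at most $k$, in pieces of lengths $p_ir$. By Theorem 1, the $i$th piece has loss at most $C_\eta(k/(p_ir))^{1+\eta}$. Lemma 2 gives
$$\log\rho(t,r)\le1+\log C_\eta+(1+\eta)\log\frac kr+(2+\eta)\sum_ip_i\log\frac1{p_i}. \tag{5}$$

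**Proof of Theorem 2.** The claim about blocks is part of Theorem 1. If $r\le k$, there are at most two pieces, and the last sum in (5) is at most $\log2$. If $r\ge k$, there are at most $r/k+2\le3r/k$ pieces, and the sum is at most $\log(3r/k)$. Taking $\eta=1$ then gives $\log\rho(t,r)\le\log(r/k)+O(1)$. ∎

**Proof of Theorem 3.** The block of size $2^s$ starts at position $2^s$, so (5) applies with $k=t+r$. Apart from the first and the last, the pieces are whole blocks. Their lengths are distinct powers of two, each at most $r$. Using $x\log(1/x)\le\sqrt x$,
$$\sum_ip_i\log(1/p_i)\le2+\sum_{j\ge0}2^{-j/2}<6 .$$
Substituting in (5) proves the bound. The statement about prefixes is the case $t=0$, $\eta=1$. ∎

### 7.4 Lower Bounds

Both constructions are singular Gram matrices. Each argument uses finitely many strict inequalities between principal minors. These survive the addition of a sufficiently small multiple of the identity, which makes the kernel positive definite.

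**Proof of Theorem 4(i).** We adapt the standard Hadamard-matrix example for greedy volume maximization. Let $V$ be the $b\times b$ matrix with $V_{ij}=\cos(2\pi ij/b-\pi/4)$, a scaled Hartley transform. It satisfies $|V_{ij}|\le1$ and $VV^\top=(b/2)I$.

The samples are the $b$ rows of $V$ and the $b$ axis vectors $\sqrt{2aF}\,\mathbf e_j$. Divide the coordinates into consecutive groups of size $a$. In every sample, multiply the coordinates of group $s$ by $\tau^s$, where $\tau>0$ is small.

Suppose the samples selected so far are the axis vectors of groups $1,\dots,s-1$. Conditioning on them deletes those coordinates. Take any set of $a$ remaining samples and divide its conditional determinant by $\tau^{2sa}$. As $\tau\to0$, this tends to the Gram determinant of the unscaled samples restricted to group $s$.

For the axis vectors of group $s$, the limit is $(2aF)^a$. Every other sample has squared norm at most $a$ on this group. By Hadamard's inequality, the limit for any other set is at most
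$$a\,(2aF)^{a-1}=(2aF)^a/(2F).$$
For small $\tau$, the hypothesis therefore forces the next window to consist of the axis vectors of group $s$.

By induction, the first $b$ samples are the axis vectors. For every $\tau$, the Gram determinant of the $b$ samples that come from $V$ equals theirs times
$$\frac{(b/2)^b}{(2aF)^b}=\Big(\frac b{4aF}\Big)^b>\Big(\frac b{5aF}\Big)^b. \qquad\blacksquare$$

**Proof of Theorem 4(ii).** In each of $m$ mutually orthogonal planes, place $y=(\sqrt2,0)$ and $x_\pm=(1,\pm\tau)$. The pair $\{x_+,x_-\}$ has Gram determinant $4\tau^2$, and a pair $\{y,x_\pm\}$ has $2\tau^2$. So $\mathrm{OPT}_m\ge2^m$ and $\mathrm{OPT}_{2m}\ge(4\tau^2)^m$.

If the first $m$ samples include two from one plane, then $\rho(0,m)\to\infty$ as $\tau\to0$. Otherwise they include one from each plane, of which $j$ are copies of $y$. Then $\rho(0,m)\ge2^{1-j/m}/(1+\tau^2)$. The first $2m$ samples have determinant zero unless they include two from each plane. In that case their determinant is at most $2^{-j}(4\tau^2)^m$, so $\rho(0,2m)\ge2^{j/(2m)}$.

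Finally, $\max\{1-x,x/2\}\ge1/3$ for all $x$, and $2^{1/3}>5/4$. A small enough $\tau$ gives the claim. ∎

**Proof of Corollary 5.** For $K\ge5$, apply Theorem 4(i) with $a=1$, $b=K$ and $F=\sqrt{K/5}$. On that kernel, every ordering has either some $\rho(t,1)>F$ or $\rho(0,K)\ge K/(5F)=F$.

For the upper bound, apply Theorem 2 with $\delta=1$ and $k=\lceil\sqrt K\rceil$. Every window of length at most $K$ has loss at most $C_\eta k^{1+\eta}$. Take $\eta=\log\log K/\sqrt{\log K}$. ∎
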